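# Growth of directed acyclic graph languages: rational exponents and iterated logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to an exponential factor, how many graphs are accepted by a finite automaton on directed acyclic graphs (DAGs) of bounded degree. Let $L$ consist of all the accepted graphs, or of those with a single root. If $L$ is not empty, the number of its members with at most $n$ nodes, up to isomorphism, is

$$2^{\pm O(n)}\left(\frac{n^{\alpha}}{(\log n)^{\beta_1}(\log\log n)^{\beta_2}\cdots(\log^{(d)}n)^{\beta_d}}\right)^{n}.$$

The exponents are non-negative rationals, computable from the automaton, with $\beta_1+\dots+\beta_d\le\alpha$. Conversely, every such list of exponents occurs for some single-rooted language. The result gives the size correction that turns positive transition weights into a probability distribution. We also obtain a polynomial-time code, for graphs supplied with a run of a fixed automaton, whose worst-case length is optimal up to $O(n)$ bits.

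*Keywords:* Graph languages, DAG automata, growth rates, stochastic languages, vector addition systems

## 1. Introduction

An automaton learned from examples is usually turned into a stochastic model by weighting its transitions. For strings and trees this always works: there are at most exponentially many objects of each size, and weights can offset exponential growth. The same count limits how well the objects can be compressed.

Automata on DAGs go back to Kamimura and Slutzki [11], and their non-planar version is studied in [4, 5, 18]. Gallego, López and Calera-Rubio [9] infer deterministic DAG automata from positive samples. They point to compression as an application and leave a proper stochastic extension open. Quernheim and Knight [18] also asked for a probabilistic model.

Vasiljeva, Gilroy and Lopez [19] found the obstacle. They gave an automaton that accepts factorially many graphs, so that no weighting defines a distribution with full support. They normalized this example by dividing by a factorial, and conjectured that the obstacle is widespread. What should one divide by in general? Since weights absorb exponential factors, this asks for the growth of a DAG language up to such factors.

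To our knowledge, this growth was known only for particular languages, such as the one in [19] and binary phylogenetic networks [17]. General results concern emptiness and finiteness [3, 4, 5]. The classification of speeds of hereditary graph classes [1] does not apply, because DAG languages are not hereditary.

In this paper we answer the question for all DAG automata of bounded degree. First, we prove that the growth has the form stated in the abstract, with computable exponents, both for a single root and for any number of roots. Powers of $n!$ are therefore not enough. Iterated logarithms appear, as they do for Bell's iterated exponential integers [2], and nothing else does. Second, we prove that every function of this form is the growth of a single-rooted language.

We use the known correspondence between DAG automata and Petri nets [5]. We also use the decomposition of Mayr, Kosaraju and Lambert [16, 12, 13], in the version of Leroux and Schmitz [15]; see [6] for its application to other unboundedness questions. The new steps are the reduction of graph counting to an optimization problem on a polytope, and the solution of that problem.

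Section 2 fixes the notation. Section 3 reduces counting to a question about sequences of transitions, and Section 4 translates that question to polytopes. Section 5 computes the exponents and proves the growth theorems. Section 6 proves the converse. Section 7 treats probabilities, compression and complexity, and Section 8 lists open questions.

## 2. Notation and Definitions

A *DAG* is a finite, non-empty, acyclic directed graph with node labels from a finite alphabet. Parallel edges are allowed, and an edge goes from its *tail* to its *head*. A *root* is a node without incoming edges. We write $|g|$ for the number of nodes of $g$. For a language $L$, let $N_L(n)$ be the number of isomorphism classes of its members with at most $n$ nodes.

**Definition 1.** A *DAG automaton* $A$ has a finite set $Q$ of states and a finite set of rules $\mathit{In}\xrightarrow{a}\mathit{Out}$, where $a$ is a label and $\mathit{In},\mathit{Out}$ are finite multisets over $Q$. A *run* on a DAG assigns states to the edges so that, at every node, the incoming states, the label and the outgoing states form a rule. The language $L(A)$ consists of the DAGs that have a run, connected or not. The language $L^1(A)$ consists of those with exactly one root.

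Let $\Delta\ge1$ bound the size $|\mathit{In}|+|\mathit{Out}|$ of the rules.

The automata of [9], which put states on nodes, are a special case: give each edge the state of its head. To exclude parallel edges, guess one of $\Delta^2+1$ colours for each node, copy it to the outgoing edges, and require distinct colours on the incoming edges.

Our results concern the languages these automata accept, which may be larger than the $k$-testable languages from which they are built. For example, the automaton inferred with $k=3$ from a four-node diamond also accepts its connected double cover, which has a different 3-testability vector.

Logarithms are natural unless a base is shown. We write $f\approx f'$ if $\log f(n)=\log f'(n)+O(n)$. Implicit constants may depend on the automaton. Put $\lambda_0(n)=n$ and $\lambda_r(n)=\max(1,\log\lambda_{r-1}(n))$.

**Definition 2.** A *profile* is a list $p=(\alpha;\beta_1,\dots,\beta_d)$ of non-negative rationals, with $d\ge0$ and $\sum_r\beta_r\le\alpha$. It defines

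$$\gamma_p(n)=\frac{n^\alpha}{\prod_{r=1}^d\lambda_r(n)^{\beta_r}},\qquad \Gamma_p(n)=\gamma_p(n)^n.$$

For large $n$, the function $\gamma_p$ is non-decreasing and

$$\log\gamma_p=\alpha\lambda_1-\sum_{r=1}^d\beta_r\lambda_{r+1}.\tag{1}$$

Thus, ignoring trailing zeros, different profiles give inequivalent functions $\Gamma_p$. They are ordered lexicographically by $(\alpha,-\beta_1,-\beta_2,\dots)$.

**Example 1.** Take the following rules, each with its own label:

$$\emptyset\to\{o\},\quad\{o\}\to\emptyset,\quad\{o\}\to\{o,q\},\quad\{o,q\}\to\{o,q\},\quad\{o,q\}\to\{o\}.$$

A single-rooted member is a path of $o$-edges whose inner nodes are grouped into chains by the $q$-edges. The members with $n+2$ nodes correspond to the partitions of an $n$-set without singletons. Their number is $\approx(n/\log n)^n$, so the profile is $(1;1)$.

## 3. DAG automata and schedules

An automaton is *proper* if no state occurs twice in a rule, counting both sides together. We may assume this without changing the language. Indeed, we can add one of $2\Delta$ colours to each state and require distinct colours at each node, and such an edge colouring always exists. A proper rule is described, apart from its label, by the vector $\mathit{Out}-\mathit{In}$.

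**Definition 3.** A *net* consists of a finite set $Q$ of states, a set of *actions* in $\{-1,0,1\}^Q$, an initial marking $\iota\in\{0,1\}^Q$, and a set $F\subseteq Q$ of *free* states. An action $a$ *consumes* $q$ if $a(q)=-1$. A *schedule* is a sequence $\sigma=a_1\cdots a_n$ of actions whose markings $M_t=\iota+a_1+\dots+a_t$ are non-negative, with $M_n=0$. Its *value* is

$$W(\sigma)=\prod_{t=1}^n\ \prod_{q\in F,\ a_t(q)=-1}M_{t-1}(q).$$

Let $W(n)$ be the largest value of a schedule of length at most $n$.

Regard $M_t(q)$ as a number of distinguishable tokens. A *wiring* of $\sigma$ chooses which tokens each step consumes. As in the path diagrams of [8], the number of wirings is a product of heights: it is the product above, taken over all the states.

A wiring defines a graph on the steps $1,\dots,n$, with an edge in state $q$ from the producer of each $q$-token to its consumer. Initial tokens give no edge. Different wirings give different state-labelled graphs on these nodes, because a step produces at most one token of each state. Conversely, a topological listing of a DAG with a run gives a schedule and a wiring. Its tokens are the *pending* edges, whose tail has been listed and whose head has not.

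Many wirings give isomorphic graphs. To account for this, we let nodes *own* edges, and count only the choices made for the remaining edges.

### Single-rooted graphs

The *rooted net* of a proper automaton has the states $Q\times\{\text{free},\text{head}\}$ and a start state $s$, which holds the only initial token. Its actions come from marking the edges of a rule in every way such that exactly one incoming edge is marked "head". Rules without incoming edges consume $s$ instead. The free states are those marked "free".

**Lemma 1.** *If $L=L^1(A)$ is not empty, then $N_L\approx W$ for the rooted net.*

*Proof.* Fix a schedule $\sigma$ of length at most $n$, and one label for each action. Every wiring gives a member of $L$.

The wirings that give a state-labelled graph isomorphic to a fixed $g$ arise from topological listings of $g$ with action sequence $\sigma$. The root comes first. At a later step $t$, let $q$ be the state marked "head" that $a_t$ consumes. The next node is the head of one of the $M_{t-1}(q)$ pending edges in state $q$. Dividing the number of wirings by the product of these numbers leaves at least $W(\sigma)$ isomorphism classes. A DAG has $2^{O(n)}$ state labellings, so $N_L(n)\ge2^{-O(n)}W(n)$.

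Conversely, take $g\in L$ with a run. List it by Kahn's algorithm [10], keeping on a stack the unlisted nodes whose parents have all been listed. When listing $u$ causes $v$ to be pushed, mark one edge from $u$ to $v$ "head". Mark all the other edges "free".

The pending "head" edges correspond to the nodes on the stack. Hence each step consumes the youngest token of its "head" state. So $g$ is determined by the sequence of marked rules and the choices of free tokens. This leaves at most $2^{O(n)}W(n)$ possibilities. □

### Graphs with any number of roots

Delete the rules that occur in no run, and the states that then occur in no rule. Whether a rule occurs is an instance of Petri net reachability, so this is effective.

The *unrooted net* has the states $Q\times\{\text{free},\text{head},\text{tail}\}$, the initial marking $0$, and an action for every marking of the edges of every rule. Again, the free states are those marked "free". A node owns its incoming "head" edges and its outgoing "tail" edges. An action is *regular* if its node owns exactly one edge. Let $W^\circ(n)$ be the largest value of a schedule of length at most $n$ with at most one irregular step.

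**Lemma 2.** *The language $L(A)$ has at most $2^{O(n)}W^\circ(n)$ connected members with at most $n$ nodes.*

*Proof.* Take a connected DAG with a run, and list one root. While there are pending edges, choose one with the earliest tail, mark it "head", and visit its head. To *visit* $v$, go through its incoming edges. Whenever the tail of such an edge is still unlisted, mark the edge "tail" and visit that tail. Then list $v$. At the end, mark the remaining edges "free".

By acyclicity, no node is visited twice. By connectedness, every node is listed. The order is topological, and every node but the first owns exactly one edge.

When a "head" token is consumed, it is the oldest of its state. Consider a "tail" edge from $u$ to $v$ just before $v$ is listed. Every younger pending "tail" edge also ends at $v$, so by properness it has a different state. Thus a consumed "tail" token is the youngest of its state. Again, the marked rules and the choices of free tokens determine the graph. □

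## 4. From schedules to polytopes

A *scheme* for a net is a sequence

$$(x_0,G_0,y_0)\,b_1\,(x_1,G_1,y_1)\cdots b_k\,(x_k,G_k,y_k).$$

The $b_j$ are actions, and $x_j,y_j\in(\mathbb N\cup\{\omega\})^Q$, with $x_0=\iota$ and $y_k=0$. Each $G_j$ is a finite strongly connected graph with an entry vertex, an exit vertex, and arcs labelled by actions.

A marking *matches* $x_j$ if it agrees with its finite entries. A schedule *follows* the scheme if it has the form $\sigma_0b_1\sigma_1\cdots b_k\sigma_k$, where the *block* $\sigma_j$ is a walk from the entry to the exit of $G_j$, and the markings before and after it match $x_j$ and $y_j$.

We use the same letter for a walk and its vector of arc counts. For a vector $\varphi$ on arcs, $D\varphi$ is the corresponding sum of actions. The *characteristic system* asks for non-negative $(X_j,\varphi_j,Y_j)$ such that:

- $\varphi_j$ satisfies the flow equations of a walk from the entry to the exit of $G_j$;
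- $Y_j=X_j+D\varphi_j$ and $X_j=Y_{j-1}+b_j$;
- $X_j$ and $Y_j$ match $x_j$ and $y_j$.

In the *homogeneous system*, each $\varphi_j$ is a circulation, and the $b_j$ and the finite entries are replaced by zero.

**Definition 4.** A scheme is *normal* if, for each $j$, the states can be divided into *tight* and *loose* ones so that the following hold.

- **(N1)** The characteristic system has an integer solution. The homogeneous system has an integer solution that is positive on every arc and on every $\omega$-entry.
- **(N2)** If $q$ is tight, then $x_j(q)$ is finite. Moreover, some function from the vertices of $G_j$ to $\mathbb N$ equals $x_j(q)$ at the entry and changes by $a(q)$ along each arc labelled $a$.
- **(N3)** Some closed walk $u_j$ at the entry can be executed from $x_j$ and strictly increases every loose state that is finite in $x_j$. Some closed walk $v_j$ at the exit can be undone from $y_j$ and strictly decreases every loose state that is finite in $y_j$.

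Here executing and undoing must keep the finite entries non-negative.

**Theorem 1** (Leroux and Schmitz [15, Section 4]). *From a net one can compute finitely many normal schemes such that every schedule follows one of them.*

These schemes are the normal KLM sequences of the full decomposition in [15]. Condition (N1) expresses that they are satisfiable, saturated and unbounded, (N2) that they are rigid, and (N3) that they are pumpable. Our tight states are the fixed components with a finite entry.

Fix a normal scheme. Consider tuples $z=(\psi_j,\psi'_j)_{0\le j\le k}$, where $\psi_j$ and $\psi'_j$ are non-negative real circulations on $G_j$. Put

$$X_0=0,\qquad Z_j=X_j+D\psi_j,\qquad Y_j=Z_j+D\psi'_j,\qquad X_{j+1}=Y_j.$$

Let $\mathcal C$ be the cone of tuples for which all these vectors are non-negative and $X_j,Y_j$ vanish on the finite entries of $x_j,y_j$. Write $|z|$ for the total flow on all the arcs. Then $P=\{z\in\mathcal C:|z|\le1\}$ is a non-empty rational polytope.

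For $i=(j,q)$, let $e_i(z)$ be the flow of $\psi_j+\psi'_j$ on the arcs that consume $q$, and let $h_i(z)=Z_j(q)$. These linear forms measure how often $q$ is consumed in block $j$ and how many of its tokens accumulate there. Define

$$\Phi_n(z)=\sum_{i=(j,q),\ q\in F}e_i(z)\log\bigl(1+n\,h_i(z)\bigr).\tag{2}$$

**Lemma 3.** *Every schedule $\sigma$ of length at most $n$ that follows the scheme satisfies*

$$\log W(\sigma)\le n\max_P\Phi_n+O(n).$$

*If $\sigma$ uses the arcs of a fixed set at most once in total, then $P$ can be replaced by its face on which these arcs carry no flow.*

*Proof.* For $i=(j,q)$, let $\nu_i$ be the number of steps of block $j$ that consume $q$, and let $\mu_i$ be the largest count of $q$ in that block.

Fix $q$, and cut each block at a moment when the count of $q$ is largest. The arc counts of the pieces satisfy the flow equations, the matching conditions, and non-negativity of the markings at the ends of the pieces. They therefore lie in one of finitely many polyhedra, one for each choice of cut vertices. Each non-empty such polyhedron has recession cone $\mathcal C$, so it is the sum of $\mathcal C$ and a polytope. Hence the arc counts are at bounded distance from some $z_q\in\mathcal C$.

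Let $\bar z$ be the average of the $z_q$ over all the states. For a constant $K$,

$$|\bar z|\le n+K,\qquad \nu_i\le e_i(\bar z)+K,\qquad \mu_i\le|Q|\,h_i(\bar z)+K.$$

The steps $b_j$ contribute $O(\log n)$ to $\log W(\sigma)$. With $z=\bar z/(n+K)\in P$ we get

$$\log W(\sigma)\le\sum_{i=(j,q),\ q\in F}\nu_i\log(1+\mu_i)+O(\log n)\le n\Phi_n(z)+O(n).$$

For the last claim, add the bound on the given arcs to the inequalities of the polyhedra. Their recession cone then has no flow on these arcs. □

The next lemma refines Lambert's iteration argument [13]. It keeps a reserve of about $n/\log n$ tokens in every loose state. A reserve of this size costs only an exponential factor.

**Lemma 4.** *For all large $n$ there is an integer $m=\Theta(n/\log n)$ such that every $z\in P$ has a schedule of length at most $n$ with the following properties. Here $i=(j,q)$ is any pair with $q$ loose in block $j$, and $H_i=m+n\,h_i(z)$.*

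*(a) The schedule follows the scheme. Each arc is used $n$ times its flow in $z$, up to an error $O(m)$.*

*(b) The count of $q$ is at least $m$ before all but $O(m)$ steps of block $j$. If $k=0$, this count is always $O(H_i)$.*

*(c) The product of the counts $M_{t-1}(q)$, over the $\nu_i$ steps of block $j$ that consume $q$, is at least $2^{-O(n)}H_i^{\nu_i}$.*

*The constants do not depend on $z$.*

*Proof.* Let $(X^0_j,\varphi^0_j,Y^0_j)$ and $(X^*_j,\varphi^*_j,Y^*_j)$ be the two solutions in (N1). After adding the second to the first, $\varphi^0_j$ is positive on all the arcs. By Euler's theorem, it is the arc count of a walk $\pi_j$ from the entry to the exit.

Multiply the homogeneous solution by a large constant. By (N1) and (N3), we may then assume that $\kappa_j=\varphi_j^*-u_j-v_j$ is positive on all the arcs, and that

$$S_j=X_j^*+Du_j,\qquad S'_j=Y_j^*-Dv_j$$

are at least 1 on the loose states. Note that $D\kappa_j=S'_j-S_j$.

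Put $\ell=\lceil\log n\rceil$. Write $\ell z$ as a non-negative combination of a fixed finite set of integer generators of $\mathcal C$, and round the coefficients down. This gives an integer point $(\psi_j,\psi'_j)_j$ of $\mathcal C$, of total flow at most $\ell$, at bounded distance from $\ell z$. Let $X_j,Z_j,Y_j$ be its vectors.

Choose closed walks $w_j,w'_j$ at the entry with arc counts $\kappa_j+\psi_j$ and $\kappa_j+\psi'_j$. Set

$$\sigma_j=u_j^{2m}\,w_j^m\,(w'_j)^m\,\pi_j\,v_j^{2m}.$$

The arc count of $\sigma_j$ is $\varphi^0_j+m(2\varphi_j^*+\psi_j+\psi'_j)$. So the whole sequence solves the characteristic system, and its length is at most $K+m(\ell+K)$ for a constant $K$. Take $m=\lfloor(n-K)/(\ell+K)\rfloor$. Then $m\ell=n-O(m)$, which gives the counts in (a).

We check that the markings are non-negative. For tight states this is (N2). Let $q$ be loose, and drop the index $j$. The markings before $w^m$, after $w^m$, and after $(w')^m$ are

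$$X^0+m(2S+X),\qquad X^0+m(S+S'+Z),\qquad X^0+m(2S'+Y).\tag{3}$$

If $x(q)$ is finite, (N3) allows $u^{2m}$. Otherwise the count of $q$ is at least $2m$ both before and after $u^{2m}$. By linear interpolation it is at least $2m-O(1)$ throughout. The argument for $v^{2m}$ is symmetric, and $\pi$ has constant length and starts with a count of at least $2m$.

Interpolating in (3), the count after $r$ copies of $w$ is at least $2m+rZ(q)$. Each copy has length $O(\ell)=o(m)$. So, throughout the $r$-th copy, the count is at least

$$m+rZ(q)\ \ge\ \frac rm\,\bigl(m+mZ(q)\bigr).\tag{4}$$

The same holds for the $r$-th copy of $w'$ from the end. We therefore have a schedule, and (a) and the first part of (b) hold.

Since $mZ(q)=n\,h_i(z)+O(m)$, we have $m+mZ(q)=\Theta(H_i)$. If $k=0$, then $X=Y=0$, and (3) gives the second part of (b).

For (c), use (4). The product of the factors $r/m$ is at least $(m!/m^m)^{O(\ell)}=2^{-O(n)}$. The other $O(m)$ consuming steps have counts at least 1, and $H_i^{O(m)}=2^{O(n)}$. □

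In Lemma 4 we have $\nu_i=n\,e_i(z)+O(m)$ and $m\log H_i=O(n)$. For tight states, $h_i$ vanishes on $P$ by (N2). Therefore

$$\sum_{i\text{ free and loose}}\nu_i\log H_i\ \ge\ n\Phi_n(z)-O(n).\tag{5}$$

Combining this with (c) and Lemma 3, the schedules of length at most $n$ that follow the scheme satisfy

$$\max_\sigma\log W(\sigma)=n\max_P\Phi_n+O(n).\tag{6}$$

## 5. Growth profile algorithm

It remains to maximize (2). To first order, one should consume as many free tokens as possible. On the face of $P$ where this happens, some states may be unable to accumulate tokens. Leaving the face by a distance $1/\log n$ gives them $n/\log n$ tokens. One then consumes those states as little as possible, which may leave further states without tokens, and so on. Algorithm 5.1 follows this chain of faces.

**Algorithm 5.1** Profile of a polytope.

```
INPUT:  A non-empty rational polytope P and finitely many pairs of
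        rational linear forms e_i, h_i that are non-negative on P
OUTPUT: A profile
Method:
  P_0 = P;  I_0 = { i : h_i vanishes on P_0 }
  E_0 = sum of the e_i with i not in I_0
  α = maximum of E_0 on P_0;  P_1 = face where it is attained
  for r = 1, 2, ... do
    I_r = { i : h_i vanishes on P_r }
    if I_r = I_(r-1) then return (α; β_1, ..., β_(r-1))
    E_r = sum of the e_i with i in I_r \ I_(r-1)
    β_r = minimum of E_r on P_r;  P_(r+1) = face where it is attained
  end for
EndMethod
```

**Lemma 5.** *Algorithm 5.1 returns a profile $p$, and $\Phi_n=\sum_ie_i\log(1+nh_i)$ satisfies*

$$\max_P\Phi_n=\log\gamma_p(n)+O(1).$$

*Proof.* The sets $I_r$ increase, so the algorithm stops, say with $I_{d+1}=I_d$. Its outputs are non-negative optima of rational linear programs. At any point of $P_{d+1}$ we have $\sum_r\beta_r=\sum_{r\ge1}E_r\le E_0=\alpha$. So $p$ is a profile. Write $J_r=I_r\setminus I_{r-1}$, and let $n$ be large.

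*Lower bound.* Let $z_r$ be the average of the vertices of $P_r$, so that $h_i(z_r)>0$ for $i\notin I_r$. Take

$$z=\sum_{r=0}^d\frac{z_r}{\lambda_{r+1}}+\Bigl(1-\sum_{r=0}^d\frac1{\lambda_{r+1}}\Bigr)z_{d+1}.$$

For $i\in J_r$ we have $h_i(z)=\Omega(1/\lambda_r)$. For $i\notin I_d$ we have $h_i(z)=\Omega(1)$. Hence

$$\Phi_n(z)\ge E_0(z)\lambda_1-\sum_{r=1}^dE_r(z)\lambda_{r+1}-O(1).$$

The points $z_{r+1},\dots,z_{d+1}$ lie in $P_{r+1}$. Thus $E_0(z)\ge\alpha-O(1/\lambda_1)$ and $E_r(z)\le\beta_r+O(1/\lambda_{r+1})$. The bound follows from (1).

*Upper bound.* Write any $z\in P$ as a convex combination of vertices, and let $\varepsilon_r$ be the weight of the vertices outside $P_r$. Put $\tau_r=-\log\max(\varepsilon_r,1/n)$. Then $\tau_0=\lambda_1$, $0\le\tau_r\le\lambda_1$ and $\varepsilon_r\tau_r\le1$.

For $i\in J_r$ we have $h_i(z)=O(\varepsilon_r)$, so $\log(1+nh_i(z))\le\lambda_1-\tau_r+O(1)$. It follows that

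$$\Phi_n(z)\le E_0(z)\tau_0-\sum_{r=1}^dE_r(z)\tau_r+O(1).$$

There are finitely many vertices, so for some constant $c>0$,

$$E_0(z)\le\alpha-c\varepsilon_1,\qquad E_r(z)\ge\beta_r(1-\varepsilon_r)+c(\varepsilon_{r+1}-\varepsilon_r).$$

Substituting, and using $\varepsilon_r\tau_r\le1$, gives

$$\Phi_n(z)\le\alpha\lambda_1-\sum_{r=1}^d\beta_r\tau_r-c\sum_{r=1}^{d}\varepsilon_r\tau_{r-1}+O(1).\tag{7}$$

Let $B=1+\sum_{r=1}^d(1+\tau_{r-1})\exp(-\tau_r)$. Since $\exp(-\tau_r)\le\varepsilon_r+1/n$, the last sum in (7) is at least $B-O(1)$. The definition of $B$ also gives

$$\tau_r\ge\log(1+\tau_{r-1})-\log B\qquad(1\le r\le d).$$

We claim that $\tau_r\ge\lambda_{r+1}-r\log B$ for $0\le r\le d$. This holds for $r=0$. If it holds for $r-1$, then

$$\lambda_r\le\tau_{r-1}+(r-1)\log B\le(1+\tau_{r-1})B^{r-1}.$$

Taking logarithms and using the preceding inequality proves it for $r$.

Now (7) becomes

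$$\Phi_n(z)\le\log\gamma_p(n)+\Bigl(\sum_rr\beta_r\Bigr)\log B-cB+O(1).$$

The sum of the two terms containing $B$ is bounded above for $B\ge1$. □

**Theorem 2.** *If $L=L^1(A)$ is not empty, then $N_L\approx\Gamma_p$ for a profile $p$ that is computable from $A$.*

*Proof.* Apply Theorem 1 to the rooted net. Run Algorithm 5.1 on the polytope of each scheme, with the forms in (2), and take the largest resulting profile $p$. By (6) and Lemma 5, $W\approx\Gamma_p$. Lemma 1 completes the proof. □

With several roots, owned edges may form undirected cycles, and the lower bound of Lemma 1 no longer applies. A random wiring solves this problem.

**Theorem 3.** *If $L=L(A)$ is not empty, then $N_L\approx\Gamma_p$ for a profile $p$ that is computable from $A$.*

*Proof.* In the unrooted net, take the scheme $(0,G_0,0)$, where $G_0$ has one vertex and a loop for every action. Every schedule follows it.

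This scheme is normal with all the states loose. Indeed, each action occurs in some schedule, and the sum of these schedules is the homogeneous solution required by (N1). For each state, cut some schedule at a moment when that state has a token. The concatenation of the prefixes and that of the suffixes give (N3).

Let $P^\circ$ be the face of $P$ with no flow on irregular actions, and let $p$ be its profile.

*Upper bound.* By Lemmas 2, 3 and 5, there are at most $(C\gamma_p(n'))^{n'}$ connected members with $n'$ nodes, for a constant $C$. We have $\gamma_p(n')=O(\gamma_p(n))$ for $n'\le n$, and there are at most $2^n$ lists of component sizes. Hence $N_L(n)\le2^{O(n)}\Gamma_p(n)$.

*Lower bound.* Apply Lemma 4 to a point that maximizes $\Phi_n$ on $P^\circ$. By (c), the resulting schedule has at least $2^{-O(n)}\prod_qH_q^{\nu_q}$ wirings. Choose one uniformly, token by token. Consider the subgraph consisting of all the nodes and the owned edges. We show that it has $O(m)$ components in expectation.

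By (a), only $O(m)$ components contain an irregular node. Put $\rho=\lfloor\log n/(2\log(\Delta+1))\rfloor$. Only $O(m)$ components have more than $\rho$ nodes. Any other component has as many edges as nodes, so it contains an undirected cycle of length at most $\rho$.

The last chosen edge of such a cycle joins the current node to a node at distance less than $\rho$ in the graph already built. There are at most $(\Delta+1)^\rho\le\sqrt n$ such nodes, each with at most one token of the required state. By (b), apart from $O(m)$ choices, each choice closes such a cycle with probability at most $\sqrt n/m$. The expected number of these components is therefore $O(m)+O(n^{3/2}/m)=O(m)$.

By Markov's inequality, at least half of the wirings have $O(m)$ components. Fix a state-labelled graph $g$ obtained from one of them. Any wiring isomorphic to $g$ is determined by a numbering of the nodes of $g$. This numbering is determined by the following data:

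- the number of one fixed node in each component, with $n^{O(m)}=2^{O(n)}$ possibilities;
- the *length* of each owned edge, that is, the difference between the numbers of its head and its tail.

The lengths of the $\nu_q$ edges in state $q$ are positive and add up to $\sum_tM_t(q)$. By (b), this sum is at most $C'nH_q$ for a constant $C'$. The number of possible lists of lengths is thus at most

$$\frac{(C'nH_q)^{\nu_q}}{\nu_q!}\le\exp(C'n)\,H_q^{\nu_q}.$$

Divide by these bounds for the non-free states, and then forget the states. We obtain

$$N_L(n)\ge2^{-O(n)}\prod_{q\in F}H_q^{\nu_q}.$$

By (5) and Lemma 5, this is at least $2^{-O(n)}\Gamma_p(n)$. □

## 6. Realization of the profiles

**Theorem 4.** *For every profile $p$ there is a DAG automaton $A$ with $N_{L^1(A)}\approx\Gamma_p$.*

*Proof.* If $\alpha=0$, a language with one graph will do. Otherwise, remove trailing zeros from $p$ and put $\beta_{d+1}=\alpha-\sum_{r\le d}\beta_r$. Choose an integer $T\ge2$ such that $c_0=T(\beta_1,\dots,\beta_{d+1})$ has even integer entries. Vectors will denote multisets of *reservoir* states $q_1,\dots,q_{d+1}$, and $\mathbf 1_r$ is the $r$-th unit vector. Define

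$$c_1=\mathbf 1_1\ \ (\text{if }d\ge1),\qquad c_r=c_0-2\cdot\mathbf 1_d+\mathbf 1_{r-1}+\mathbf 1_r\ \ (2\le r\le d),\qquad c_{d+1}=c_0.$$

The root rule of $A$ produces a control state $o$, and a final rule consumes it. In between, the control token travels around loops of $T$ rules, which share only the control state $o$. The first rule of a loop produces reservoir tokens and the second consumes reservoir tokens:

- the *main* loop produces $c_0$ and consumes $c_0$;
- the *filling* loop of type $r$ produces $c_r+\mathbf 1_r$ and consumes $c_r$;
- the *draining* loop of type $r$ produces $c_r-\mathbf 1_r$ and consumes $c_r$.

The types are $1,\dots,d+1$. If $\beta_{d+1}=0$, omit the last type and its reservoir.

To obtain a proper automaton $A'$, put $U=\alpha T+1$ and split each loop rule into a chain of $U$ rules, each handling at most one reservoir token. Consider the net of $A'$, with a start token for the root rule and with the reservoirs as free states. The control edges form a Hamiltonian path, so each graph has one topological order. A schedule $\sigma$ therefore has exactly $W(\sigma)$ wirings, and they are pairwise non-isomorphic as state-labelled graphs. Hence $N_{L^1(A')}\approx W$.

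Every schedule follows one scheme with three blocks, joined by the root action and the final action. The outer blocks have no arcs. The middle block consists of the loops, and its initial and final marking is one token in $o$. This scheme is normal, with the reservoirs loose in the middle block. Using every loop once gives the homogeneous solution. The filling loops give $u_1$, and the draining loops give $v_1$.

A point of $P$ assigns frequencies to the loops in each of two halves. For each type, filling and draining have the same total frequency, and $h_{(1,q_r)}$ is the excess of filling over draining in the first half. On a face obtained by imposing $|z|=1$ and excluding some types, this form vanishes identically exactly when type $r$ is excluded.

Now run Algorithm 5.1. Every loop has $UT$ steps and consumes $\alpha T$ reservoir tokens, except that type 1 consumes fewer when $d\ge1$. So the first optimum is $\alpha/U$. If $d=0$, the algorithm stops there.

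Otherwise, we show by induction that, for $1\le r\le d$, the face $P_r$ is given by $|z|=1$ and the exclusion of types $1,\dots,r$. We have just seen this for $r=1$. Given it for $r$, the form $E_r$ counts the consumption of $q_r$. Every remaining loop consumes $T\beta_r$ such tokens, except that type $r+1$ consumes one more when $r<d$. So the minimum is $\beta_r/U$, and the next face is as claimed. Finally $P_{d+1}=P_d$, and the algorithm stops. By (6) and Lemma 5,

$$N_{L^1(A')}(n)\approx\Gamma_p(n)^{1/U}.$$

Contracting the chains of $U$ nodes maps $L^1(A')$ onto $L^1(A)$. A graph with $n$ nodes has $2^{O(n)}$ preimages, each with $U(n-2)+2$ nodes. By (1), $\Gamma_p(U(n-2)+2)^{1/U}\approx\Gamma_p(n)$, which proves the theorem. □

**Example 2.** Three states already give a double logarithm. Add to Example 1 the rules

$$\{o\}\to\{o,q'\},\qquad\{o,q'\}\to\{o,q'\},\qquad\{o,q,q'\}\to\{o,q\}.$$

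Split each inner node into a consuming and a producing step, and argue as above. The best rate is one reservoir token per original node. It excludes opening and closing chains of $q$, so $q$ enters $I_1$. The least consumption of $q$ is then zero. This excludes closing chains of $q'$, and hence opening them, so $q'$ enters $I_2$. The profile is $(1;0,1)$, and the single-rooted language grows like $(n/\log\log n)^n$.

## 7. Stochastic extension, compression and efficiency

In this section $L$ is $L(A)$ or $L^1(A)$, it is not empty, and $p$ is its profile. Given positive weights on the rules, let $w(g)$ be the sum, over the runs on $g$, of the product of the weights of the rules used.

**Corollary 1.** *If $L$ is infinite, then for all positive weights the series*

$$\sum_{g\in L}\frac{w(g)}{\Gamma_p(|g|)}\,\theta^{|g|}$$

*has a positive and finite radius of convergence. For small $\theta>0$, its normalized terms form a probability distribution with support $L$.*

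*Proof.* There are constants $c,C>0$ with $c^{|g|}\le w(g)\le C^{|g|}$. The upper bound on $N_L$ gives convergence for small $\theta$.

If the series converges at $\theta>0$, then $L$ has $O(\Gamma_p(n)/(c\theta)^n)$ members with exactly $n$ nodes. When $\alpha=0$ and $c\theta>1$, this makes $L$ finite. When $\alpha>0$, the bound eventually increases to infinity, so $N_L(n)=O(n\Gamma_p(n)/(c\theta)^n)$. For large $\theta$, this contradicts the lower bound on $N_L$. □

The correction depends only on the size, so graphs of equal size keep the relative probabilities given by the weights. The example of [19] has profile $(1/2)$.

**Corollary 2.** *Fix $A$. Given $g\in L$ with $n$ nodes and a run on it, one can compute in polynomial time a code of at most $\log_2N_L(n)+O(n)$ bits, from which $g$ can be recovered up to isomorphism in polynomial time.*

*Proof.* Colour the edges greedily to obtain a run of the proper automaton. List the graph as in Lemma 1, or each component as in Lemma 2. Write down the marked rules, using $O(n)$ bits. Then write the rank of each consumed free token among the pending tokens of its state. For a schedule $\sigma$ this takes $\log_2W(\sigma)+O(|\sigma|)$ bits. The upper bounds in the proofs of Theorems 2 and 3 show that the total is at most $\log_2\Gamma_p(n)+O(n)$. The decoder replays the wiring. □

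The encoder does not need to know the profile. For the deterministic automata of [9], the run is found by parsing. Computing the profile itself is necessarily expensive in general.

**Proposition 1.** *Deciding whether a non-empty language $L^1(A)$ has $\alpha=0$ is Ackermann-hard.*

*Proof.* It is Ackermann-hard to decide whether a vector addition system with states, with unary updates, can go from one given control state to another, starting and ending with zero counters [7, 14].

Turn each transition into a rule. The rule consumes the source control state and the decremented tokens, and produces the target control state and the incremented tokens. Add a root rule for the initial control state and a rule from the final control state to $o$. Add also the non-root rules of Example 1, and a rule for an isolated node.

If the target is unreachable, $L^1(A)$ contains only the isolated node. Otherwise it contains every graph of Example 1 below a fixed prefix, and $\alpha\ge1$. □

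## 8. Conclusions and Future work

Up to exponential factors, the growth functions of the non-empty single-rooted languages of DAG automata are exactly the functions $\Gamma_p$. Languages with any number of roots also have growth of this form, and in both cases the profile is computable. It gives both the size correction for a stochastic extension and the optimal worst-case code length up to a linear term.

Several questions remain. Theorem 4 uses general DAG automata and a single root. We do not know which profiles occur with arbitrarily many roots, or for the more restricted automata of [9], nor how hard they are to compute in those cases. The exponential factor is also open: is $\limsup_n(N_L(n)/\Gamma_p(n))^{1/n}$ always a computable number? Finally, it would be useful to estimate the weights in Corollary 1 efficiently from positive samples.

## References

[1] J. Balogh, B. Bollobás and D. Weinreich. A jump to the Bell number for hereditary graph properties. *Journal of Combinatorial Theory, Series B*, 95:29–48, 2005.

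[2] E. T. Bell. The iterated exponential integers. *Annals of Mathematics*, 39:539–557, 1938.

[3] M. Berglund, H. Björklund and F. Drewes. Single-rooted DAGs in regular DAG languages: Parikh image and path languages. In *Proceedings of TAG+13*, pages 94–101, 2017.

[4] J. Blum and F. Drewes. Language theoretic properties of regular DAG languages. *Information and Computation*, 265:57–76, 2019.

[5] D. Chiang, F. Drewes, D. Gildea, A. Lopez and G. Satta. Weighted DAG automata for semantic graphs. *Computational Linguistics*, 44(1):119–186, 2018.

[6] W. Czerwiński, P. Hofman and G. Zetzsche. Unboundedness problems for languages of vector addition systems. In *Proceedings of ICALP*, 2018.

[7] W. Czerwiński and Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. In *Proceedings of FOCS*, 2021.

[8] P. Flajolet. Combinatorial aspects of continued fractions. *Discrete Mathematics*, 32:125–161, 1980.

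[9] A.-J. Gallego, D. López and J. Calera-Rubio. Grammatical inference of directed acyclic graph languages with polynomial time complexity. *Journal of Computer and System Sciences*, 2018. doi:10.1016/j.jcss.2017.12.002.

[10] A. B. Kahn. Topological sorting of large networks. *Communications of the ACM*, 5(11):558–562, 1962.

[11] T. Kamimura and G. Slutzki. Parallel and two-way automata on directed ordered acyclic graphs. *Information and Control*, 49(1):10–51, 1981.

[12] S. R. Kosaraju. Decidability of reachability in vector addition systems. In *Proceedings of STOC*, 1982.

[13] J.-L. Lambert. A structure to decide reachability in Petri nets. *Theoretical Computer Science*, 99:79–104, 1992.

[14] J. Leroux. The reachability problem for Petri nets is not primitive recursive. In *Proceedings of FOCS*, 2021.

[15] J. Leroux and S. Schmitz. Reachability in vector addition systems is primitive-recursive in fixed dimension. In *Proceedings of LICS*, 2019. arXiv:1903.08575.

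[16] E. W. Mayr. An algorithm for the general Petri net reachability problem. In *Proceedings of STOC*, 1981.

[17] C. McDiarmid, C. Semple and D. Welsh. Counting phylogenetic networks. *Annals of Combinatorics*, 19:205–224, 2015.

[18] D. Quernheim and K. Knight. Towards probabilistic acceptors and transducers for feature structures. In *Proceedings of SSST-6*, 2012.

[19] I. Vasiljeva, S. Gilroy and A. Lopez. The problem with probabilistic DAG automata for semantic graphs. In *Proceedings of NAACL-HLT*, pages 902–911, 2019.
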